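# Sharp Convergence Rates for Double Averaging Primal-Dual Optimization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent policy evaluation, agents share a trajectory of $M$ transitions, keep their rewards private, and learn a value function over a network. Wai, Yang, Wang and Hong proposed the double averaging method PD-DistIAG for this task. For $N$ agents and a spectral gap of order $1/N$, they proved geometric convergence with time constant $O(M^3+MN^2)$. We reduce this to $O(M+N^2/M)$ for the same algorithm under weaker assumptions, and we prove that the new order is optimal for the method.

More precisely, let $\chi$ be the mixing time, $\rho\le\mu$ the regularization parameter and $\kappa=L/\mu$ the condition number. Apart from an explicit correction for the end of the trajectory, the best worst-case time constant of the method is $\Theta\big((M+\chi)\kappa+\rho\chi^2/(\mu M)\big)$. For symmetric positive semidefinite weights it is $\Theta(M\kappa+\chi\sqrt\kappa)$. The upper bounds allow any ratio of primal and dual step sizes and unsynchronized sampling. The first also covers time-varying networks and local updates, a case that Wai et al. left open.

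## 1 Introduction

In collaborative multi-agent reinforcement learning (MARL), all agents observe the joint state, but each sees only its own reward. To evaluate a policy without a central node, they must aggregate information across a network and across a long trajectory.

The PD-DistIAG method of Wai et al. [1] does both at once. It applies gradient tracking and incremental aggregated gradients to a saddle-point form of the mean squared projected Bellman error (MSPBE). Each iteration reads one sample, and the guarantee holds for every order that revisits each sample regularly.

We call $T$ a *time constant* if the error after $t$ iterations is $O((1-1/T)^t)$. Theorem 1 of [1] gives $T=O(\max\{M^3,MN^2\})$ when the spectral gap is of order $1/N$ and the constants of the data are fixed. This bound allows order $M^2$ passes through the data for each constant reduction of the error. We determine the true worst-case order.

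**Related Work.** Linearly convergent decentralized policy evaluation was developed further in three directions. Cassano, Yuan and Sayed [3] gave a method with low memory and unsynchronized sampling. Ren, Haupt and Guo [4] gave a hierarchical method. Sha et al. [5] proved a deterministic rate for an asynchronous push-pull method, under a lower bound on the ratio of the step sizes. We know of no later result that sharpens the rate of PD-DistIAG or bounds it from below.

For one agent, Du et al. [2] bound the number of passes of the primal-dual batch method by a product of two condition numbers. Both their analysis and [1] use a special step-size ratio. For unregularized temporal-difference learning with random sampling, Mustafin, Olshevsky and Paschalidis [6] obtained linear dependence on the condition number, using the gradient splitting of [7]. Identity (4) below is a finite-trajectory form of that idea.

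Kovalev et al. [8] give optimal randomized methods for decentralized finite-sum variational inequalities. Their bounds hold in expectation and need strong monotonicity, which fails here when $\rho=0$. Kovalev and Borodich [9] give optimal centralized batch methods for bilinear coupling. Neither work treats worst-case sample orders. For minimization, such orders are analyzed in [10, 11], and [11] attains linear dependence on the delay.

Our proof uses several established ideas. The small-gain analysis of gradient tracking in exponentially weighted norms is due to Nedić, Olshevsky and Shi [12]. Delay errors are bounded by increments of the iterates in [10], and in control theory by Kao and Lincoln [13]. Frequency-domain and related robust-control analyses of first-order methods appear in [14, 15]. The main new ingredient is Lemma 2, which bounds the increments of the primal-dual dynamics for every step-size ratio.

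**Contribution.** (i) We improve the time constant of [1] by a factor of order $M^2$ and make its dependence on the data explicit. (ii) We remove the prescribed step-size ratio, the common sample order and the fixed network. (iii) We prove lower bounds, valid for all constant step sizes, that match the upper bounds in $M$, $\chi$, $\kappa$ and $\rho$ simultaneously.

**Organization.** §2 sets up the problem. §3 describes the method and states the results. The two appendices contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_P^2=v^*Pv$, and $\Pi=N^{-1}\mathbf 1\mathbf 1^\top$. The relation $U\lesssim V$ means that $U$ is at most an absolute constant times $V$, and $U\asymp V$ means that this holds in both directions.

## 2 Problem Formulation

**Multi-agent MDP.** A group of $N$ agents follows a fixed joint policy in a Markov decision process with discount factor $\gamma\in(0,1)$. All agents know the features $\phi_1,\dots,\phi_{M+1}\in\mathbb R^d$ of the visited states. Only agent $i$ knows its rewards $R_{i,1},\dots,R_{i,M}$.

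**Policy Evaluation.** Put $\psi_p=\phi_p-\gamma\phi_{p+1}$ and

$$
A=\frac1M\sum_{p=1}^M\phi_p\psi_p^\top,\quad C=\frac1M\sum_{p=1}^M\phi_p\phi_p^\top,\quad \Psi=\frac1M\sum_{p=1}^M\psi_p\psi_p^\top,\quad b_i=\frac1M\sum_{p=1}^MR_{i,p}\phi_p .
$$

For $\rho\ge0$, the agents minimize the empirical MSPBE $\frac12\|A\theta-\frac1N\sum_ib_i\|_{C^{-1}}^2+\frac\rho2\|\theta\|^2$.

**Multi-agent, Primal-dual, Finite-sum Optimization.** As in [1, 2], Fenchel duality gives the equivalent problem

$$
\min_\theta\max_{w_1,\dots,w_N}\frac1{NM}\sum_{i,p}J_{i,p}(\theta,w_i),\qquad
J_{i,p}(\theta,w)=(\phi_p^\top w)(\psi_p^\top\theta-R_{i,p})-\tfrac12(\phi_p^\top w)^2+\tfrac\rho2\|\theta\|^2. \tag{1}
$$

If $A$ and $C$ are invertible, the unique saddle point is determined by

$$
A\theta^\star-Cw_i^\star=b_i,\qquad \sum_ig_i^\star=0,\qquad\text{where } g_i^\star:=\rho\theta^\star+A^\top w_i^\star. \tag{2}
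$$

**Problem Constants.** Fix numbers

$$
L\ge\max\{\rho,\|C\|,\|\Psi\|\},\qquad 0<\mu_1\le\lambda_{\min}(\rho I+A^\top C^{-1}A),\qquad 0<\mu_2\le\lambda_{\min}(C), \tag{3}
$$

and set $\mu=\min\{\mu_1,\mu_2\}$ and $\kappa=L/\mu$. Expanding $\psi_p$ gives

$$
\Psi-A-A^\top=-(1-\gamma^2)C+\frac{\gamma^2}M\big(\phi_{M+1}\phi_{M+1}^\top-\phi_1\phi_1^\top\big). \tag{4}
$$

We measure the effect of the last state by

$$
\xi=\max\{0,\lambda_{\max}(\Psi-A-A^\top)\},\qquad Q=\Big(1+\frac{\xi^2}{L\mu_2}\Big)^{1/2}.
$$

By (4), we have $\xi=0$ and $Q=1$ if $\phi_{M+1}\in\{0,\pm\phi_1\}$, or if $(1-\gamma^2)M\ge\|\phi_{M+1}\|^2_{C^{-1}}$. If $\|\phi_{M+1}\|^2\le L$, then $Q^2\le1+\kappa/M^2$, so $Q\le\sqrt2$ once $M\ge\sqrt\kappa$. In all cases $\|A\|\le L$ by Cauchy–Schwarz, so $\xi\le3L$ and $Q^2\le10\kappa$.

## 3 Primal-dual Distributed Incremental Aggregated Gradient Method

We let each agent choose its own samples, and we let the doubly stochastic weight matrix $W(t)$ depend on time. With a common sample and a fixed $W$, the following is exactly Algorithm 1 of [1].

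> **Algorithm 1 (PD-DistIAG).** Choose $\theta_i^1,w_i^1$ and step sizes $\gamma_1,\gamma_2>0$. Set $s_i^0=g_i^0=0$. At iteration $t\ge1$, agent $i$ does the following.
>
> 1. Pick a sample $p_{i,t}$. Let $\tau_{i,p}^t$ be the last iteration, up to and including $t$, at which agent $i$ picked $p$.
> 2. Omitting samples not yet picked, form
> $$g_i^t=\frac1M\sum_p\nabla_\theta J_{i,p}\big(\theta_i^{\tau_{i,p}^t},w_i^{\tau_{i,p}^t}\big),\qquad d_i^t=\frac1M\sum_p\nabla_wJ_{i,p}\big(\theta_i^{\tau_{i,p}^t},w_i^{\tau_{i,p}^t}\big).$$
> 3. Update
> $$s_i^t=\sum_jW_{ij}(t-1)s_j^{t-1}+g_i^t-g_i^{t-1},\qquad \theta_i^{t+1}=\sum_jW_{ij}(t)\theta_j^t-\gamma_1s_i^t,\qquad w_i^{t+1}=w_i^t+\gamma_2d_i^t.$$

Only one term of each sum changes in step 2, so that step costs $O(d)$ operations.

We regard the method as a batch recursion perturbed by stale gradients. Define

$$
x_i^t=\theta_i^t-\theta^\star,\qquad y_i^t=w_i^t-w_i^\star,\qquad k_i^t=g_i^t-g_i^\star,\qquad q_i^t=s_i^t-k_i^t.
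$$

Writing $\tau$ for $\tau_{i,p}^t$, the staleness errors are

$$
\begin{aligned}
e_i^t&=\frac1M\sum_p\psi_p\phi_p^\top(y_i^\tau-y_i^t),\qquad h_i^t=\frac{\sqrt\rho}M\sum_p(x_i^\tau-x_i^t),\\
f_i^t&=\frac1M\sum_p\phi_p\big[\psi_p^\top(x_i^\tau-x_i^t)-\phi_p^\top(y_i^\tau-y_i^t)\big].
\end{aligned}\tag{5}
$$

Dropping the index $i$ means stacking over agents. Then $W(t)$ acts on the agent index, while $A$ and $C$ act on each block.

**Lemma 1.** *We have $\sum_iq_i^t=0$ for all $t\ge1$. Once every agent has picked every sample,*

$$
\begin{aligned}
k^t&=\rho x^t+A^\top y^t+e^t+\sqrt\rho\,h^t, & x^{t+1}&=W(t)x^t-\gamma_1(q^t+k^t),\\
q^{t+1}&=W(t)q^t-(I-W(t))k^t, & y^{t+1}&=y^t+\gamma_2(Ax^t-Cy^t+f^t).
\end{aligned}\tag{6}
$$

**Proof.** The update of $s$ gives $q^{t+1}=W(t)(q^t+k^t)-k^t$ for every $t\ge1$. This preserves $\sum_iq_i^t$, and $q^1=g^\star$ has sum zero by (2). For the other identities, differentiate (1), subtract (2), and add and subtract the gradients at the current iterate. ∎

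### 3.1 Convergence Analysis

**A1.** Every agent picks every sample at least once in any $K$ consecutive iterations.

Necessarily $K\ge M$. The sampling assumption of [1] gives $K=M+1$, and reshuffling after each pass gives $K=2M$.

**A2.** The matrices $A$ and $C$ are invertible.

This is the assumption of [1] on the data. For the network we use one of two conditions, in which $\chi\ge1$ is an integer.

**A3.** For all $t$, $\|W(t+\chi-1)\cdots W(t)-\Pi\|\le1/2$.

**A4.** $W(t)=W$ is fixed, symmetric and positive semidefinite, and $\|W-\Pi\|\le1-1/\chi$.

A fixed $W$ with $\|W-\Pi\|\le1-1/\chi$ satisfies A3, whether or not it is symmetric. This covers [1], whose proof uses the parameter $\lambda<1$ as a bound on $\|W-\Pi\|$.

**Theorem 1.** *There is an absolute constant $\epsilon>0$ with the following property. Assume A1 and A2. Put $\eta=L\max\{\gamma_1,\gamma_2\}$ and suppose that $\eta K\sqrt Q\le\epsilon$. Then*

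$$
\max_i\big(\|\theta_i^t-\theta^\star\|+\|w_i^t-w_i^\star\|\big)=O\big((1-r)^t\big) \tag{7}
$$

*in each of the following cases.*

*(a) A3 holds, $L\ge\frac KM\max\{\rho,\max_p\|\psi_p\|^2\}$, and*

$$
\eta\chi\le\epsilon,\qquad \gamma_1\rho\chi^2\le\epsilon M,\qquad r=\epsilon\min\{\gamma_1\mu_1,\gamma_2\mu_2\}.
$$

*(b) A4 holds and*

$$
r=\epsilon\min\Big\{\gamma_1\mu_1,\ \gamma_2\mu_2,\ \frac1\chi,\ \frac1{\gamma_1L\chi^2}\Big\}.
$$

As in [1], the constant hidden in (7) may depend on the instance but not on $t$.

To compare with [1], take $K\le2M$ and $\chi\asymp N$. Hold the constants of the data fixed, and use any fixed step-size ratio, including the one in [1]. Since $N\le M+N^2/M$, Theorem 1 gives the following orders.

| | Step size | Time constant |
|---|---|---|
| Wai et al. [1] | $1/(M^2+N^2)$ | $M^3+MN^2$ |
| Theorem 1(a) | $1/(M+N^2/M)$ | $M+N^2/M$ |
| Theorem 1(a) with $\rho=0$, or Theorem 1(b) | $1/(M+N)$ | $M+N$ |

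For one agent with $K\le 2M$, equal step sizes give a time constant of $O(\kappa\sqrt Q)$ passes. This is $O(\kappa)$ when $Q$ is bounded and $O(\kappa^{5/4})$ always. The batch bound of [2] has order $\kappa^2$ when both of its condition numbers have order $\kappa$.

We next show that Theorem 1 is sharp. Fix $\gamma,M,N,\chi,L,\mu$ and $\rho\in[0,\mu]$. An *instance* consists of:

- data in any dimension satisfying A2 and (3) with $\mu_1=\mu_2=\mu$, such that $\xi=0$ and $\|\phi_p\|^2,\|\psi_p\|^2\le L/2$ for all $p$;
- sample orders satisfying A1 with $K=2M$;
- weight matrices and an initial point.

Let $T_{\rm gen}$ be the infimum of $1/r$ over all $r\in(0,1)$ for which some pair $\gamma_1,\gamma_2>0$ achieves (7) on every instance satisfying A3. Define $T_{\rm sym}$ in the same way with A4.

**Theorem 2.** *Suppose that $M$ and $\kappa$ exceed an absolute constant, $\chi\ge2$ and $N\ge3\sqrt\chi$. Then*

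$$
T_{\rm gen}\asymp(M+\chi)\kappa+\frac\rho\mu\cdot\frac{\chi^2}M,\qquad T_{\rm sym}\asymp M\kappa+\chi\sqrt\kappa .
$$

*Both lower bounds already hold for a common cyclic order and fixed weight matrices with $\|W-\Pi\|\le1-1/\chi$.*

Take $\chi=N$, $\rho=\mu$ and $\kappa$ fixed. Theorem 2 shows that the order $M+N^2/M$ cannot be improved by any analysis that, like [1], describes the network only through $\lambda$.

**Communication Overhead.** Wai et al. suggest setting $W(t)=I$ at most iterations, and leave the convergence of this scheme open. Theorem 1(a) settles it.

Let $\|W-\Pi\|\le1-1/\chi_0$ for an integer $\chi_0\le M$. Use $W$ once every $\lfloor M/\chi_0\rfloor$ iterations and $I$ otherwise. Then A3 holds with $\chi\le M$. For $K\le2M$, bounded $Q$ and $L$ as in part (a), the time constant is $O(M\kappa)$ iterations. These contain only $O(\chi_0\kappa)$ communication rounds, a number independent of $M$.

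**Proof Sketch.** Up to absolute constants, the errors (5) are at most $K$ times the increments of the iterates. Conversely, we show that the increments are about $\eta$ times the errors, in norms built from $C$ and $\Psi$. Bounding the iterates themselves would lose a condition number at this point. The feedback loop is therefore a contraction once $K\eta\sqrt Q$ is small.

On a general network, the two consensus recursions amplify changes in $g^t$ by $\chi^2$. Changes that pass through the dual variable carry an extra step size, which leads to the condition $\eta\chi\le\epsilon$. Changes due to the regularizer carry a factor $\rho/M$, which leads to $\gamma_1\rho\chi^2\le\epsilon M$. For Theorem 2 we locate characteristic roots of one-dimensional instances.

**Remark.** Theorem 2 concerns PD-DistIAG with constant step sizes chosen from the parameters of the class. It is not a lower bound for all algorithms. Random sampling [6, 8], accelerated mixing [8] and averaging of separately computed solutions [16] can do better under their own assumptions. We do not know whether the factor $\sqrt Q$ is necessary when $\xi>0$.

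**Conclusion.** We have determined the worst-case rate of double averaging for policy evaluation up to absolute constants. When the trajectory is at least as long as the mixing time, decentralization costs only a constant factor in iterations, even on time-varying networks.

## Appendix A. Proof of Theorem 1

**Notation.** Take $\epsilon\le1/4$. Constants hidden in $\lesssim$ do not depend on $\epsilon$, which we decrease finitely many times. Put

$$
\sigma=1-r,\qquad \alpha=(\gamma_2L/\eta)^{1/2}\in(0,1].
$$

Since $r\le\epsilon\eta$, we have $rK\le\epsilon^2$ and $\sigma^{-K}\le2$.

For scalars $c_p$ and any vector $v$, Cauchy–Schwarz gives $|\frac1M\sum_pc_pv^*\phi_p|^2\le\|v\|_C^2\cdot\frac1M\sum_p|c_p|^2$. This proves the first inequality in

$$
\Big\|\frac1M\sum_pc_p\phi_p\Big\|_{C^{-1}}^2\le\frac1M\sum_p|c_p|^2,\qquad \Big\|\frac1M\sum_pc_p\psi_p\Big\|_{\Psi^{-1}}^2\le\frac1M\sum_p|c_p|^2. \tag{8}
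$$

The first inequality implies $\|Ax\|_{C^{-1}}\le\|x\|_\Psi$, so $\Psi$ is invertible. The second then follows in the same way, and it implies $\|A^\top y\|_{\Psi^{-1}}\le\|y\|_C$. For $P\in\{C,\Psi\}$ we also use $\|v\|_P\le\sqrt L\|v\|$ and $\|v\|\le\sqrt L\|v\|_{P^{-1}}$.

Fix a horizon $n\ge K$. For a sequence $u$, let

$$
\Delta u^t=u^{t+1}-u^t,\qquad [u]_P^2=\sum_{t=K}^n\sigma^{-2t}\sum_i\|u_i^t\|_P^2,\qquad [u]=[u]_I.
$$

Define

$$
\mathsf E=[e]_{\Psi^{-1}},\quad \mathsf F^2=[f]_{C^{-1}}^2+[h]^2,\quad \mathsf X=[\Delta x]_\Psi,\quad \mathsf Y=[\Delta y]_C,\quad \mathsf D^2=\rho[\Delta x]^2+\mathsf Y^2.
$$

We write $U\lessapprox V$ if $U\le cV+c'$, where $c$ is absolute and $c'$ is independent of $n$. Any fixed number of initial terms can be absorbed into $c'$.

Call $\delta$ *admissible* if $\delta=0$, or if

$$
0<\delta\le1,\qquad r\le\epsilon\delta,\qquad r\gamma_1L\le\epsilon\delta^2.
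$$

Let $\Sigma_\delta$ be the single-block system (6) with $W(t)$ replaced by the scalar $1-\delta$, and with $e,f,h$ regarded as inputs. When $\delta=0$, we set $q\equiv0$ and omit it from the state.

Lemma 3 in §A.1 shows that, for admissible $\delta$, the state matrix of $\Sigma_\delta$ has spectral radius less than $\sigma$, and

$$
\mathsf D\lessapprox\eta(\mathsf E+\mathsf F),\qquad \mathsf Y\lessapprox\eta(\mathsf E+\alpha\mathsf F),\qquad \mathsf X\lessapprox\eta(Q\mathsf E/\alpha+\mathsf F). \tag{9}
$$

**Convergence Analysis.**

*Step 1: staleness.* For $t\ge K$, every counter $\tau=\tau_{i,p}^t$ lies in $[t-K+1,t]$. By (8) and Cauchy–Schwarz,

$$
\|e_i^t\|_{\Psi^{-1}}^2\le\frac1M\sum_p|\phi_p^\top(y_i^\tau-y_i^t)|^2\le K\sum_{j=t-K+1}^{t-1}\|\Delta y_i^j\|_C^2.
$$

The same calculation applies to $h$ and to both parts of $f$. Summing with the weights $\sigma^{-2t}$ gives

$$
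\mathsf E\lessapprox K\mathsf Y,\qquad \mathsf F\lessapprox K(\mathsf X+\mathsf D). \tag{10}
$$

In both cases of the theorem we will prove

$$
\mathsf E\lessapprox K\eta(\mathsf E+\alpha\mathsf F),\qquad \mathsf F\lessapprox K\eta Q\,\mathsf E/\alpha+\epsilon(\mathsf E+\mathsf F). \tag{11}
$$

*Step 2: case (b).* Expand (6) in an orthonormal eigenbasis of $W$. By Lemma 1, the component along $\mathbf 1$ follows $\Sigma_0$. Every other component follows some $\Sigma_\delta$ with $1/\chi\le\delta\le1$, and these values are admissible. Squared norms add over the components, so (9) holds for the whole system. Together with (10) and $K\eta\le\epsilon$, this gives (11).

*Step 3: case (a).* Write $\bar u=\Pi u$ and $\tilde u=u-\bar u$, and set $\mathsf Z=\sqrt L\,[\tilde x]$. The averages follow $\Sigma_0$ with inputs $\bar e,\bar f,\bar h$. Hence (9) holds with its left sides replaced by the quantities $\bar{\mathsf D},\bar{\mathsf Y},\bar{\mathsf X}$ formed from $\bar x,\bar y$.

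The dual disagreement satisfies

$$
\tilde y^{t+1}=(I-\gamma_2C)\tilde y^t+\gamma_2(A\tilde x^t+\tilde f^t),\qquad \|I-\gamma_2C\|\le1-\gamma_2\mu_2<\sigma. \tag{12}
$$

For an eigenvalue $c$ of $C$, the transfer function from $C^{-1/2}(A\tilde x+\tilde f)$ to $C^{1/2}\Delta\tilde y$ is $\gamma_2c(z-1)/(z-1+\gamma_2c)$. On $|z|=\sigma$ we have $|z-1+\gamma_2c|\ge\gamma_2c/2$. The modulus of the transfer function is therefore at most $3\gamma_2c\le3\alpha^2\eta$. Parseval's identity, applied as in Lemma 3, gives $[\Delta\tilde y]_C\lessapprox\alpha^2\eta(\mathsf Z+\mathsf F)$. Thus

$$
\mathsf Y\lessapprox\eta(\mathsf E+\alpha\mathsf F+\alpha\mathsf Z),\qquad \bar{\mathsf D}+\mathsf Y\lessapprox\eta(\mathsf E+\mathsf F+\mathsf Z). \tag{13}
$$

We next bound $u^t:=g^t-g^{t-1}$. For $t>K$, put $p=p_{i,t}$ and $t'=\tau_{i,p}^{t-1}\ge t-K$. Then

$$
u_i^t=\frac\rho M(\tilde x_i^t-\tilde x_i^{t'})+\frac\rho M(\bar x_i^t-\bar x_i^{t'})+\frac1M\psi_p\phi_p^\top(y_i^t-y_i^{t'}).
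$$

For each $i$ the map $t\mapsto t'$ is injective. So the first term has weighted norm $\lessapprox(\rho/M)[\tilde x]$.

Since $\rho$ and $\|\psi_p\|^2$ are at most $LM/K$, the squared norms of the other two terms are at most

$$
\frac LM\sum_{j=t'}^{t-1}\rho\|\Delta\bar x_i^j\|^2\qquad\text{and}\qquad\frac LM\sum_{j=t'}^{t-1}|\phi_p^\top\Delta y_i^j|^2.
$$

For fixed $i$ and $p$, the intervals $[t',t-1]$ are disjoint. Summing first over the visits to $p$ and then over $p$ yields

$$
[u]\lessapprox\frac\rho M[\tilde x]+\sqrt L\,(\bar{\mathsf D}+\mathsf Y). \tag{14}
$$

The consensus recursions are $\tilde s^t=W(t-1)\tilde s^{t-1}+\tilde u^t$ and $\tilde x^{t+1}=W(t)\tilde x^t-\gamma_1\tilde s^t$. By A3 and $\|W(t)\|\le1$, a product of $j$ consecutive weight matrices has norm at most $2^{-\lfloor j/\chi\rfloor}$ on vectors of mean zero. Since $r\chi\le\epsilon^2$, we have $\sum_{j\ge0}\sigma^{-j}2^{-\lfloor j/\chi\rfloor}\lesssim\chi$.

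Two applications of Young's convolution inequality now give $[\tilde x]\lessapprox\gamma_1\chi^2[u]$. With (13) and (14), this becomes

$$
\mathsf Z\lessapprox\frac{\gamma_1\rho\chi^2}M\mathsf Z+\eta^2\chi^2(\mathsf E+\mathsf F+\mathsf Z)\lessapprox\epsilon(\mathsf E+\mathsf F+\mathsf Z).
$$

For small $\epsilon$ we obtain $\mathsf Z\lessapprox\epsilon(\mathsf E+\mathsf F)$. Then (13) gives $\mathsf Y\lessapprox\eta(\mathsf E+\alpha\mathsf F)$, and (10) gives the first half of (11).

For the second half, split $x=\bar x+\tilde x$ in (5). By (8), the contribution of $\tilde x$ to the pair $(C^{-1/2}f_i^t,h_i^t)$ has squared norm at most

$$
\frac{4L}K\sum_p\big(\|\tilde x_i^{\tau}\|^2+\|\tilde x_i^t\|^2\big).
$$

A given time $j$ is a counter of agent $i$ for only one sample, and only when $j\le t<j+K$. As $M\le K$, this contribution has weighted norm $\lessapprox\mathsf Z$. Treating $\bar x$ and $y$ as in Step 1, we get

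$$
\mathsf F\lessapprox K(\bar{\mathsf X}+\bar{\mathsf D}+\mathsf Y)+\mathsf Z.
$$

Inserting the bounds on these four quantities proves the second half of (11).

*Step 4: closing the loop.* For small $\epsilon$, the first half of (11) gives $\mathsf E\lessapprox K\eta\alpha\mathsf F$. The second half then gives

$$
\mathsf F\lessapprox(K^2\eta^2Q+\epsilon)\mathsf F\lessapprox\epsilon\mathsf F.
$$

Hence $\mathsf E$ and $\mathsf F$ are bounded independently of $n$, so $e^t,f^t,h^t=O(\sigma^t)$.

A linear system with spectral radius less than $\sigma$ and input $O(\sigma^t)$ has state $O(\sigma^t)$. This proves (7) in case (b), and it bounds $\bar x^t$ and $\bar y^t$ in case (a). In case (a), $\mathsf Z$ is also bounded, so $\tilde x^t=O(\sigma^t)$. Finally, (12) gives $\tilde y^t=O(\sigma^t)$. ∎

### A.1 Two Auxiliary Lemmas

Both lemmas use only A2, (3), $\eta\le\epsilon$ and $r\le\epsilon\min\{\gamma_1\mu_1,\gamma_2\mu_2\}$. The first is an estimate at a single frequency. The second transfers it to the time domain.

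**Lemma 2.** *Let $\delta$ be admissible, $|z|\ge\sigma$ and $z\ne1$. Put $\zeta=z-1$, $\omega=|\zeta|$ and $a=(\zeta+\delta)^2/\zeta$. Suppose that $x,y,e,f,h\in\mathbb C^d$ satisfy*

$$
\frac a{\gamma_1}x+\rho x+A^\top y=-e-\sqrt\rho\,h,\qquad \frac\zeta{\gamma_2}y+Cy-Ax=f. \tag{15}
$$

*Set $X=\|x\|_\Psi$, $Y=\|y\|_C$, $D^2=\rho\|x\|^2+Y^2$, $E=\|e\|_{\Psi^{-1}}$ and $F^2=\|f\|_{C^{-1}}^2+\|h\|^2$. If $\epsilon$ is small enough, then*

$$
\omega D\lesssim\eta(E+F),\qquad \omega Y\lesssim\eta(E+\alpha F),\qquad \omega X\lesssim\eta(QE/\alpha+F). \tag{16}
$$

**Proof.** From $|1+\zeta|\ge1-r$ we get

$$
-\operatorname{Re}\zeta\le r+\omega^2/2. \tag{17}
$$

If $\delta>0$, then $|\zeta+\delta|\ge\delta-r\ge\delta/2$, and so $\omega\le3|\zeta+\delta|$. Thus, for every admissible $\delta$,

$$
|a|\ge\omega/9,\qquad |a|\ge\delta^2/(4\omega). \tag{18}
$$

Taking norms in (15) gives

$$
\omega\|x\|\lesssim|a|\,\|x\|\lesssim\gamma_1\sqrt L\,(D+E+F),\qquad \omega\|y\|\le\gamma_2\sqrt L\,(X+Y+F). \tag{19}
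$$

*High frequencies.* By (19), there is an absolute constant $c_0$ with $\omega(X+D)\le c_0\eta(X+D+E+F)$. If $\omega\ge2c_0\eta$, then $X+D\le E+F$. Substituting this into (19) and using $\gamma_2L=\alpha^2\eta$ proves (16). From now on, $\omega<2c_0\eta$.

*An energy identity.* Put

$$
u=\|x\|^2/\gamma_1,\qquad v=\|y\|^2/\gamma_2,\qquad S^2=D^2+XE+E^2+F^2.
$$

Multiply the equations in (15) by $x^*$ and $y^*$ respectively, conjugate the second, and add. The terms containing $A$ cancel, which leaves

$$
au+\bar\zeta v+D^2=R,\qquad |R|\le XE+DF. \tag{20}
$$

In particular, $\big||a|u-\omega v\big|\lesssim S^2$. Together with (18), (19) and $C\succeq\mu_2I$, this yields

$$
|a|^2u\lesssim\gamma_1LS^2,\qquad \omega^2v\lesssim\omega|a|u+\omega S^2\lesssim\eta S^2,\qquad v\le\frac{S^2}{\gamma_2\mu_2}. \tag{21}
$$

By (17) and (21), $-v\operatorname{Re}\zeta\lesssim\epsilon S^2$. We claim that also $-u\operatorname{Re}a\lesssim\epsilon S^2$.

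Suppose first that $\delta>0$. Since $a=\zeta+2\delta+\delta^2/\zeta$, inequalities (17) and (18) give

$$
-\operatorname{Re}a\le\Big(1+\frac{\delta^2}{\omega^2}\Big)\Big(r+\frac{\omega^2}2\Big)-2\delta\le\frac{\omega^2}2+\frac{r\delta^2}{\omega^2}\lesssim|a|^2\Big(1+\frac r{\delta^2}\Big).
$$

The claim follows from (21) and admissibility.

Suppose next that $\delta=0$, so $a=\zeta$. By (17) and (21), it suffices to prove $ru\lesssim\epsilon S^2$. There are two cases.

- If $\omega\ge\gamma_2\mu_2$, then $u\lesssim v+S^2/\omega\lesssim S^2/(\gamma_2\mu_2)$.
- If $\omega<\gamma_2\mu_2$, then $\|\zeta y/\gamma_2\|_{C^{-1}}\le Y$, so (15) gives $\|Ax\|_{C^{-1}}\le2Y+F$. Hence $\mu_1\|x\|^2\le\rho\|x\|^2+\|Ax\|_{C^{-1}}^2\lesssim S^2$, that is, $u\lesssim S^2/(\gamma_1\mu_1)$.

This proves the claim. Taking real parts in (20), we find $D^2\le XE+DF+O(\epsilon)S^2$. For small $\epsilon$ it follows that

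$$
S^2\lesssim XE+E^2+F^2. \tag{22}
$$

*Bounds on the increments.* By $\omega\lesssim\eta$, (19) and (21),

$$
\omega D\lesssim\eta S,\qquad \omega X\le\omega\sqrt L\|x\|\lesssim\eta S,\qquad \omega Y\le(\gamma_2L\,\omega^2v)^{1/2}\lesssim\alpha\eta S. \tag{23}
$$

If $XE\le E^2+F^2$, then $S\lesssim E+F$ by (22), and (23) proves (16).

Otherwise $S^2\lesssim XE$. Then $\omega S^2\lesssim\omega XE\lesssim\eta SE$, so $\omega S\lesssim\eta E$. This proves the first two bounds in (16). For the third, the definition of $\xi$ gives

$$
\omega X^2\le2\omega\|x\|\,\|Ax\|+\xi\gamma_1\omega u. \tag{24}
$$

By (15) and (21),

$$
\|Ax\|\le(\omega^2v/\gamma_2)^{1/2}+\sqrt L\,(Y+F)\lesssim\sqrt L\,S/\alpha.
$$

By (18), (20), (21) and $L\ge\mu_2$,

$$
\omega u\lesssim\omega v+S^2=(\omega^2v)^{1/2}v^{1/2}+S^2\lesssim\alpha^{-1}(L/\mu_2)^{1/2}S^2.
$$

Insert these two bounds and (23) into (24), and use $\gamma_1\le\eta/L$. The result is

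$$
\omega X^2\lesssim\frac\eta\alpha\Big(1+\frac\xi{\sqrt{L\mu_2}}\Big)S^2\lesssim\frac{\eta Q}\alpha XE.
$$

Dividing by $X>0$ completes the proof. ∎

**Lemma 3.** *For admissible $\delta$, the state matrix of $\Sigma_\delta$ has spectral radius less than $\sigma$. Every solution of $\Sigma_\delta$ on $t\ge K$ satisfies (9).*

**Proof.** Consider an eigenvector with eigenvalue $z$, where $|z|\ge\sigma$. Its components satisfy

$$
(\zeta+\delta)q=-\delta k,\qquad(\zeta+\delta)x=-\gamma_1(q+k),
$$

and hence $(\zeta+\delta)^2x=-\gamma_1\zeta k$. There are three cases.

- If $z\ne1$, then (15) holds with zero inputs, and Lemma 2 gives $x=y=0$.
- If $z=1$ and $\delta>0$, then $x=0$ and $Cy=Ax=0$, so $y=0$.
- If $z=1$ and $\delta=0$, then $\rho x+A^\top y=0$ and $Cy=Ax$, so $x=y=0$ by (3).

In each case $k=0$, and then $q=0$. Thus no such eigenvector exists.

Now split a solution into the free response from time $K$ and the forced response from the zero state. The weighted norms of the free response are bounded independently of $n$.

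In the forced response, set the inputs to zero after time $n$. This leaves $\Delta x^t$ and $\Delta y^t$ unchanged for $t\le n$. The transforms $\sum_tx^tz^{-t}$ and $\sum_ty^tz^{-t}$ converge on $|z|=\sigma$, and by the same elimination of $q$ they satisfy (15) there. The operator $\Delta$ multiplies transforms by $z-1$. Squaring (16), integrating over $|z|=\sigma$ and applying Parseval's identity gives (9). ∎

## Appendix B. Proof of Theorem 2

**Upper Bounds.** Apply Theorem 1 with $K=2M$ and $Q=1$. Under A3, take

$$
\gamma_2=\frac\epsilon{L(2M+\chi)},\qquad\gamma_1=\min\Big\{\gamma_2,\frac{\epsilon M}{\rho\chi^2}\Big\},
$$

where the last fraction is infinite if $\rho=0$. Under A4, take

$$
\gamma_2=\frac{\epsilon}{2ML},\qquad\gamma_1=\min\Big\{\gamma_2,\frac1{\chi\sqrt{\mu L}}\Big\}.
$$

The resulting values of $1/r$ have the stated orders.

**Hard Instances.** Suppose that $\gamma_1,\gamma_2>0$ achieve (7) on all the instances constructed below for the class in question. Put $\sigma=1-r$.

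For $c\in[\mu,L/8]$, take $d=1$, zero rewards, the common cyclic order, and $\phi_p=(-1)^p\sqrt c$. Every sample has $\phi_p^2=c$ and $\phi_p\psi_p=A_c:=(1+\gamma)c\in[c,2c]$. These data belong to the class, and the saddle point is zero.

Let $W$ be fixed, and start $\theta^1$ and $w^1$ at multiples $x^1$ and $y^1$ of an eigenvector of $W$ with eigenvalue $\ell$. By linearity, (7) also holds for complex initial points. The iterates remain multiples $x^t,y^t$ of this eigenvector.

Set $x^t=y^t=0$ for $t\le0$. The aggregated gradients are then moving averages over $M$ iterations, with transfer function

$$
m=m(z)=\frac1M\sum_{j=0}^{M-1}z^{-j}.
$$

For $|z|>\sigma$ with $z\ne\ell$, the series $\hat x=\sum_{t\ge1}x^tz^{-t}$ and $\hat y=\sum_{t\ge1}y^tz^{-t}$ converge and satisfy

$$
(z-\ell)\hat x+\gamma_1\frac{z-1}{z-\ell}\,m\,(\rho\hat x+A_c\hat y)=x^1,\qquad (z-1)\hat y+\gamma_2m\,(c\hat y-A_c\hat x)=y^1. \tag{25}
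$$

The right side is arbitrary, so this linear system is nonsingular. Multiplying its determinant by $z-\ell$ gives

$$
H(z):=\big[(z-\ell)^2+\gamma_1\rho(z-1)m\big]\big[z-1+\gamma_2cm\big]+\gamma_1\gamma_2A_c^2(z-1)m^2\ne0. \tag{26}
$$

**The Term $M\kappa$.** Along the eigenvector $\mathbf 1$ we have $s^t=g^t$. So (25) holds for all $|z|>\sigma$, with $\ell=1$ and the fraction replaced by $1$. Its matrix is $(z-1)I+mG_c$, where

$$
G_c=\begin{pmatrix}\gamma_1\rho&\gamma_1A_c\\-\gamma_2A_c&\gamma_2c\end{pmatrix}.
$$

The trace and determinant of $G_c$ are positive, so its eigenvalues have positive real part. Lemma 4 in §B.1 therefore applies to each of them.

With $c=L/8$, the lemma gives $\operatorname{tr}G_c\le10/M$ and $\det G_c\le25/M^2$. Hence

$$
\gamma_1\rho\le10/M,\qquad\gamma_2L\le80/M,\qquad L\sqrt{\gamma_1\gamma_2}\le40/M. \tag{27}
$$

Now take $c=\mu$, and let $\nu$ be an eigenvalue of $G_\mu$ of least modulus. Since $\rho\le\mu$,

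$$
|\nu|\le\sqrt{\det G_\mu}\le\mu\sqrt{5\gamma_1\gamma_2}\le\frac{90}{M\kappa},\qquad|\nu|\le\frac{2\det G_\mu}{\operatorname{tr}G_\mu}\le10\gamma_1\mu.
$$

For $\kappa\ge360$, Lemma 4 gives $r\le2|\nu|$. Therefore

$$
r\lesssim\mu\sqrt{\gamma_1\gamma_2},\qquad r\lesssim\gamma_1\mu,\qquad r\lesssim\frac1{M\kappa}. \tag{28}
$$

**Symmetric Networks.** Take $\ell=1-1/\chi$, $W=\ell I+(1-\ell)\Pi$ and $c=L/8$. This matrix satisfies A4. Since $H(1)>0$, (26) implies that $H>0$ on the real interval $(\max\{\sigma,\ell\},1]$.

On this interval the last term of $H$ is nonpositive, so neither bracket in (26) vanishes. Both brackets are positive at $z=1$, and hence throughout the interval. They are at most $(z-\ell)^2$ and $\gamma_2cm$ respectively. Using $m\ge1$ and $A_c\ge c$, we obtain

$$
\gamma_1c(1-z)<(z-\ell)^2.
$$

This inequality fails near $z=\ell$, so $\sigma>\ell$. Letting $z\downarrow\sigma$ gives $r\le8/(\gamma_1L\chi^2)$. Multiplying by the second bound in (28), we get $r\lesssim1/(\chi\sqrt\kappa)$. With the third bound in (28), this proves the lower bound on $T_{\rm sym}$.

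**General Networks.** We first show that every complex $\ell$ with $|\ell|\le1-2/\chi$ is an eigenvalue of an allowed $W$. Since $N\ge3\sqrt\chi$,

$$
\frac{|\ell|}{1-1/\chi}\le1-\frac1\chi\le\cos\frac\pi N .
$$

So $\ell/(1-1/\chi)$ is a convex combination of the $N$th roots of unity. It is an eigenvalue of the same convex combination $V$ of cyclic shifts, with an eigenvector orthogonal to $\mathbf 1$. The matrix $W=(1-1/\chi)V+\Pi/\chi$ is doubly stochastic, has eigenvalue $\ell$, and satisfies $\|W-\Pi\|\le1-1/\chi$.

Fix $z=e^{\mathrm i\pi/(2M)}$ and a small absolute constant $\vartheta\le1/8$. Let $c\in\{\vartheta L,\vartheta L/2\}$. Both values are allowed when $\kappa\ge2/\vartheta$. Since $|m|\le1$ and $|z-1|\ge1/M$, (27) gives $|\gamma_2cm/(z-1)|\le80\vartheta$. Define

$$
k_c=-z^{-2}\Big[\gamma_1\rho(z-1)m+\frac{\gamma_1\gamma_2A_c^2m^2}{1+\gamma_2cm/(z-1)}\Big],
$$

and choose $\sqrt{k_c}$ with nonnegative real part.

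The value $\ell=z(1-\sqrt{k_c})$ makes $H(z)=0$. By (26) and the construction above, we must have $|1-\sqrt{k_c}|>1-2/\chi$. Squaring gives $2\operatorname{Re}\sqrt{k_c}\le4/\chi+|k_c|$, and so

$$
|\operatorname{Im}k_c|\le\sqrt{|k_c|}\,\big(4/\chi+|k_c|\big). \tag{29}
$$

Put

$$
P=\frac{\gamma_1\rho}M,\qquad B_c=\frac{8\gamma_1\gamma_2A_c^2}{\pi^2},\qquad B=B_{\vartheta L},\qquad U=P+B.
$$

At the chosen $z$ we have $(z-1)m=(1+\mathrm i)z/M$ and $m^2=-(8\mathrm i/\pi^2)(1+O(1/M))$. Hence

$$
k_c=-(1+\mathrm i)P+\mathrm iB_c+O\big((M^{-1}+\vartheta)U\big).
$$

The two choices of $c$ give $B_c=B$ and $B_c=B/4$. Moreover,

$$
\max\{|B-P|,\,|B/4-P|\}\ge U/5.
$$

So for small $\vartheta$ and large $M$, one choice of $c$ has $|\operatorname{Im}k_c|\ge U/6$ and $|k_c|\le2U$. For that choice, (29) gives

$$
\sqrt U\le6\sqrt2\,(4/\chi+2U).
$$

By (27), $\sqrt U\lesssim1/M$. For large $M$ the last term can therefore be absorbed, and $U\lesssim\chi^{-2}$. This means that

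$$
L\sqrt{\gamma_1\gamma_2}\lesssim1/\chi,\qquad\gamma_1\rho\lesssim M/\chi^2.
$$

Inserting these into (28) gives $1/r\gtrsim\chi\kappa$, $1/r\gtrsim\rho\chi^2/(\mu M)$ and $1/r\gtrsim M\kappa$. This proves the lower bound on $T_{\rm gen}$. ∎

### B.1 Roots of the Cyclic Recursion

**Lemma 4.** *Let $M\ge2$, $\operatorname{Re}\nu>0$ and $0<r<1$. Suppose that $z-1+\nu m(z)$ has no zero with $|z|>1-r$. Then $|\nu|\le5/M$. If moreover $|\nu|\le1/(4M)$, then $r\le2|\nu|$.*

**Proof.** We use the classical monotonicity of the phase of a stable polynomial. The polynomial $p(z)=z^{M-1}(z-1+\nu m(z))$ has all $M$ of its roots $z_j$ in the open unit disc. For $z=e^{\mathrm i\omega}$, it follows that

$$
\frac d{d\omega}\arg p(z)=\sum_j\operatorname{Re}\frac z{z-z_j}>\frac M2.
$$

For $0<|\omega|<2\pi/M$, write $p(z)=z^{M-1}m(z)\,(\nu-\Gamma(\omega))$, where

$$
\Gamma(\omega)=-\frac{z-1}{m(z)}=2M\sin^2(\omega/2)\big(1-\mathrm i\cot(M\omega/2)\big).
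$$

The factor $z^{M-1}m(z)$ has argument $(M-1)\omega/2$. So $\arg(\nu-\Gamma)$ has positive derivative, that is, $\operatorname{Im}\big(\Gamma'\,\overline{(\nu-\Gamma)}\big)<0$.

At $\omega=\pm\pi/M$ we have

$$
\Gamma=\Gamma_0:=2M\sin^2\frac\pi{2M},\qquad \Gamma'=\Gamma_0\Big(\pm\cot\frac\pi{2M}+\frac{\mathrm iM}2\Big).
$$

The two resulting inequalities combine to give

$$
\operatorname{Re}\nu+\frac2M\cot\Big(\frac\pi{2M}\Big)|\operatorname{Im}\nu|<\Gamma_0\le\frac{\pi^2}{2M}.
$$

Since $\tan\frac\pi{2M}\le\frac2M$ for $M\ge2$, this proves $|\nu|\le5/M$.

Now suppose that $|\nu|\le1/(4M)$. On the circle $|z-1|=2|\nu|$ we have $|m(z)|\le(1-\frac1{2M})^{-(M-1)}<2$. By Rouché's theorem, $z-1+\nu m(z)$ has a zero inside this circle. Its modulus exceeds $1-2|\nu|$, so $r\le2|\nu|$. ∎
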